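# A Short Analysis of Dependent Leverage Score Sampling via Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Shimizu, Cheng, Musco and Weare that leverage score sampling solves agnostic active regression under one-sided $\ell_\infty$ independence. The original proof invokes a matrix Chernoff bound for dependent variables. We instead draw rows *with replacement* from the sampled set and follow one supermartingale, using only the Golden–Thompson inequality as an outside tool. The argument also gives a stronger result. For independence parameter $D$, it lowers the sample complexity from $O(D^2 d\log d + Dd/\epsilon)$ to $O(Dd\log d + Dd/\epsilon)$.

## 1 Introduction

Active linear regression asks for a good least squares fit when labels are expensive. A matrix $\mathbf A\in\mathbb R^{n\times d}$ is known, but each entry of the target $\mathbf b\in\mathbb R^n$ must be queried. In the agnostic setting, $\mathbf b$ is arbitrary. If $\mathbf x^*$ minimizes $\|\mathbf A\mathbf x-\mathbf b\|_2$, the task is to use few queries to find $\tilde{\mathbf x}$ with

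$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2\le(1+\epsilon)\|\mathbf A\mathbf x^*-\mathbf b\|_2^2. \tag{1.1}$$

### 1.1 Leverage Score Sampling

A standard solution queries rows at random according to the following scores.

**Definition 1.1 (Leverage Score).** Let $\mathbf A$ have rank $r\ge1$, and let the columns of $\mathbf U\in\mathbb R^{n\times r}$ be an orthonormal basis of its column space. Write $\mathbf a_i$ and $\mathbf u_i$ for the rows of $\mathbf A$ and $\mathbf U$. Row $i$ has leverage score $\tau_i=\|\mathbf u_i\|_2^2$, so that $\sum_i\tau_i=r\le d$.

One draws a random set $T\subseteq[n]$ whose marginals, for some $\gamma>0$, are

$$p_i=\Pr[i\in T]=\min(1,\gamma\tau_i), \tag{1.2}$$

and returns any

$$\tilde{\mathbf x}\in\arg\min_{\mathbf x}\sum_{i\in T}\frac{(\mathbf a_i^\top\mathbf x-b_i)^2}{p_i}. \tag{1.3}$$

With independently chosen rows, $O(d\log d+d/\epsilon)$ samples suffice (see Sarlós, 2006; Drineas et al., 2011). Shimizu et al. (2024) extended this guarantee to fixed-size samples that satisfy *one-sided $\ell_\infty$ independence* (Definition 2.1). This class includes their spatially-aware pivotal method.

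### 1.2 Our Contributions

The hard step in that extension is supplied by the matrix Chernoff bound of Kaufman et al. (2022), so a complete proof runs across two papers. This leads to our question:

> *Can the regression guarantee be derived in about a page, directly from the definition of $\ell_\infty$ independence?*

It can, and the direct proof gives a better bound.

**Theorem 1.1.** *Let $\epsilon>0$, $\delta\in(0,1)$ and $D\ge1$. Let $T$ be a random set of exactly $k$ rows that has marginals (1.2) and is one-sided $\ell_\infty$-independent with parameter $D$. If*

$$k\ge 32\,Dd\cdot\max\left\{\log\frac{2d}{\delta},\ \frac1{\epsilon\delta}\right\},$$

*then with probability at least $1-\delta$, every solution of (1.3) satisfies (1.1).*

Taking $\delta=1/100$ and checking two degenerate cases recovers the original statement in full.

**Corollary 1.1** (Shimizu et al., 2024, Theorem 1.1). *Let $T$ be a random set of exactly $k$ rows that has marginals (1.2) and is one-sided $\ell_\infty$-independent with parameter $D$. There is an absolute constant $c$ such that, if $k\ge c\,(D^2d\log d+Dd/\epsilon)$, then (1.1) holds with probability at least $99/100$.*

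The proof has one lemma, which we prove from scratch. It is simpler than the existing route in three ways.

1. **One supermartingale replaces the Chernoff theorem.** Its whole increment is described by a single kernel with absolute row sums at most $4$, so one use of Cauchy–Schwarz controls it. We need no upper tail, no induction over the sample size, and no inequality for the exponential of a difference of two matrices.
2. **Rows with $p_i=1$ need no construction.** The original proof splits them into copies and enlarges the distribution. Here they form a positive semidefinite term that is dropped.
3. **The residual bound takes one display.** The inequality $2ab\le a^2+b^2$ replaces a similarity transformation and an eigenvalue argument.

Appendix B shows that the linear dependence on $D$ cannot be improved. It also shows that the same argument replaces $D^2$ by $D$ in the Chernoff bound itself.

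### 1.3 Related Work

The reduction of regression to a spectral bound and a matrix-vector bound is standard. That only a *lower* spectral bound is needed already appears in Drineas et al. (2011). Our matrix-vector estimate is that of Shimizu et al. (2024), who build on Drineas et al. (2006). We only shorten its proof.

The closest work on the spectral side is Kaufman et al. (2022). They bound a trace exponential by induction on $k$, conditioning on the sampled elements one by one until none remain. We take two ideas from them. One is to use the symmetry of covariances to turn row sums of influences into weighted column sums. The other is to pay for the second-order term with a first-order drift. Adamczak and Kavvadias (2025) refine their induction to obtain a Bernstein inequality. Both papers lose a factor $D^2$ in the exponent.

Earlier, Kyng and Song (2018) used a Doob martingale that reveals sampled elements to study strongly Rayleigh distributions. The Golden–Thompson approach to concentration is due to Ahlswede and Winter (2002), with martingale versions by Oliveira (2009) and Tropp (2011). Comparing two sampling schemes through Jensen's inequality goes back to Hoeffding (1963). What we add is to resample $T$ with replacement and stop after about $k/D$ draws. We are not aware of an earlier proof of the resulting linear dependence on $D$ under this hypothesis.

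### 1.4 Notation and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\xi_i$ is the indicator of $i\in T$. For symmetric matrices, $\preceq$ is the semidefinite order, $\lambda_{\min}$ is the least eigenvalue, and $\|\cdot\|_2$ is the spectral norm. Logarithms are natural.

**Matrix exponentials.** The Golden–Thompson inequality (Golden, 1965; Thompson, 1965) states that $\operatorname{tr}e^{\mathbf B+\mathbf C}\le\operatorname{tr}(e^{\mathbf B}e^{\mathbf C})$ for real symmetric $\mathbf B,\mathbf C$. We also use that $e^{-\mathbf B}\preceq\mathbf I-\mathbf B+\mathbf B^2$ when $\|\mathbf B\|_2\le1$. This is the scalar inequality applied to each eigenvalue.

## 2 Theoretical Analysis

We outline the argument here and give the full proof in Appendix A. The dependence assumption is the following.

**Definition 2.1 (One-sided $\ell_\infty$ independence; Kaufman et al., 2022).** For $S\subseteq[n]$ with $\Pr[S\subseteq T]>0$, let

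$$\mathcal I^S(i,j)=\Pr[j\in T\mid S\cup\{i\}\subseteq T]-\Pr[j\in T\mid S\subseteq T].$$

Row $i$ is set to zero if $\Pr[S\cup\{i\}\subseteq T]=0$. Entries with $i\in S$ or $j\in S$ vanish automatically. The set $T$ is one-sided $\ell_\infty$-independent with parameter $D$ if $\sum_j|\mathcal I^S(i,j)|\le D$ for all such $S$ and all $i$.

Directly from the definition,

$$\Pr[i\in T\mid S\subseteq T]\cdot\mathcal I^S(i,j)=\operatorname{Cov}(\xi_i,\xi_j\mid S\subseteq T), \tag{2.1}$$

which is symmetric in $i$ and $j$.

Let $\mathbf z=\mathbf b-\mathbf A\mathbf x^*$, so that $\mathbf U^\top\mathbf z=\mathbf 0$. Set

$$\mathbf G=\sum_{i\in T}\frac{\mathbf u_i\mathbf u_i^\top}{p_i},\qquad \mathbf g=\sum_{i\in T}\frac{z_i\mathbf u_i}{p_i}.$$

When $\mathbf G$ is invertible, the excess error of $\tilde{\mathbf x}$ equals $\|\mathbf G^{-1}\mathbf g\|_2^2$. Two estimates therefore suffice:

1. **One-sided Subspace Embedding:** $\mathbf G\succeq\frac14\mathbf I$.
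2. **Approximate Matrix-Vector Multiplication:** $\|\mathbf g\|_2^2\le\frac{\epsilon}{16}\|\mathbf z\|_2^2$.

The second is a variance computation. For the first, imagine that $T$ is hidden and we see independent uniform draws from it. These draws exist only in the analysis. Because $|T|$ is fixed, they reveal only that the drawn elements lie in $T$, which is exactly the conditioning in Definition 2.1.

Each draw then changes our prediction of the next draw by at most $D/k$ in $\ell_1$. With about $k/D$ draws in total, it changes the expected counts of all remaining draws by $O(1)$ in $\ell_1$. This makes the sum over the draws easy to bound from below. Given $T$, that sum has mean proportional to the sum over $T$, so Jensen's inequality transfers the bound.

## 3 Conclusion and Future Work

Resampling gives a direct proof of the dependent leverage score sampling theorem, with optimal dependence on $D$. Our two second-moment bounds need only the eigenvalues of the influence matrices, while the bound on the step size uses their row sums. It would be interesting to know whether an eigenvalue assumption alone suffices.

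## References

- R. Adamczak and I. Kavvadias. Matrix concentration inequalities for dependent binary random variables. arXiv:2504.08138, 2025.
- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.
- P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.*, 2006.
- P. Drineas, M. W. Mahoney, S. Muthukrishnan and T. Sarlós. Faster least squares approximation. *Numer. Math.*, 2011.
- S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.*, 1965.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
- T. Kaufman, R. Kyng and F. Soldà. Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. *SODA*, 2022. arXiv:2111.02177.
- R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. *FOCS*, 2018.
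- R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.
- T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.
- A. Shimizu, X. Cheng, C. Musco and J. Weare. Improved active learning via dependent leverage score sampling. *ICLR*, 2024. arXiv:2310.04966.
- C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.*, 1965.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

## A Proof of Theorem 1.1

**Lemma A.1.** *Let $T\subseteq[n]$ have exactly $k\ge1$ elements and be one-sided $\ell_\infty$-independent with parameter $D\ge1$. Let $\mathbf X_1,\dots,\mathbf X_n$ be symmetric $r\times r$ matrices with $\mathbf 0\preceq\mathbf X_i\preceq R\,\mathbf I$, where $R>0$. Put $\mathbf Y=\sum_{i\in T}\mathbf X_i$. Then for every $s>0$,*

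$$\Pr\big[\lambda_{\min}(2\mathbf Y-\mathbb E\mathbf Y)\le-s\big]\le r\,e^{-s/(16DR)}.$$

*Proof.* Let $m=\lceil k/D\rceil$. Given $T$, draw $i_1,\dots,i_m$ independently and uniformly from $T$. Write $\mathbb E_t$ for expectation given $i_1,\dots,i_t$ only. Define the martingale $\mathbf N_t=\mathbb E_t\mathbf Y/k$ and the process

$$\mathbf W_t=2\sum_{\ell\le t}\mathbf X_{i_\ell}+(m-t)\mathbf N_t-m\mathbf N_0 .$$

Then

$$\mathbf W_0=\mathbf 0,\qquad \mathbb E[\mathbf W_m\mid T]=\frac mk\,(2\mathbf Y-\mathbb E\mathbf Y). \tag{A.1}$$

We show that $\operatorname{tr}e^{-\theta\mathbf W_t}$ is a supermartingale for $\theta=1/(16R)$.

**The increment.** Fix $t<m$ and the first $t$ draws, and let $S=\{i_1,\dots,i_t\}$. Given $T$, these draws have probability $k^{-t}\mathbf 1[S\subseteq T]$. By Bayes' rule, conditioning on them has the same effect on $T$ as conditioning on $S\subseteq T$. Hence the next draw equals $i$ with probability $q_i=\Pr[i\in T\mid S\subseteq T]/k$, and $\mathbf N_t=\sum_jq_j\mathbf X_j$.

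If the next draw is $i$, then $\mathbf N_{t+1}-\mathbf N_t=\frac1k\sum_j\mathcal I^S(i,j)\mathbf X_j$. So the increment $\boldsymbol\Delta=\mathbf W_{t+1}-\mathbf W_t$ is

$$\boldsymbol\Delta=2\mathbf X_i-\mathbf N_t+(m-t-1)(\mathbf N_{t+1}-\mathbf N_t)=\sum_jL_{ij}\mathbf X_j,$$

where

$$L_{ij}=2\cdot\mathbf 1[i=j]-q_j+\frac{m-t-1}{k}\,\mathcal I^S(i,j).$$

The first expression for $\boldsymbol\Delta$ gives $\mathbb E_t\boldsymbol\Delta=\mathbf N_t$. Since $m-1<k/D$, we have $\sum_j|L_{ij}|\le4$, and so $\|\boldsymbol\Delta\|_2\le4R$. By (2.1), $q_iL_{ij}=q_jL_{ji}$. Cauchy–Schwarz and $\mathbf X_j^2\preceq R\mathbf X_j$ now give, for every vector $\mathbf v$,

$$\mathbb E_t\|\boldsymbol\Delta\mathbf v\|_2^2\le4\sum_{i,j}q_i|L_{ij}|\,\|\mathbf X_j\mathbf v\|_2^2=4\sum_jq_j\|\mathbf X_j\mathbf v\|_2^2\sum_i|L_{ji}|\le16R\,\mathbf v^\top\mathbf N_t\mathbf v.$$

That is, $\mathbb E_t\boldsymbol\Delta^2\preceq16R\,\mathbf N_t$.

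**The supermartingale.** Since $\|\theta\boldsymbol\Delta\|_2\le1$,

$$\mathbb E_te^{-\theta\boldsymbol\Delta}\preceq\mathbf I-\theta\mathbf N_t+16R\theta^2\mathbf N_t=\mathbf I.$$

By Golden–Thompson,

$$\mathbb E_t\operatorname{tr}e^{-\theta\mathbf W_{t+1}}\le\operatorname{tr}\big(e^{-\theta\mathbf W_t}\,\mathbb E_te^{-\theta\boldsymbol\Delta}\big)\le\operatorname{tr}e^{-\theta\mathbf W_t}.$$

Thus $\mathbb E\operatorname{tr}e^{-\theta\mathbf W_m}\le r$.

**Averaging out the draws.** The function $\mathbf W\mapsto e^{-\theta\lambda_{\min}(\mathbf W)}$ is convex and at most $\operatorname{tr}e^{-\theta\mathbf W}$. Jensen's inequality given $T$, together with (A.1), yields

$$\mathbb E\exp\Big(-\frac{\theta m}{k}\,\lambda_{\min}(2\mathbf Y-\mathbb E\mathbf Y)\Big)\le r.$$

Since $\theta m/k\ge1/(16DR)$, Markov's inequality finishes the proof. $\square$

*Proof of Theorem 1.1.* Rows with $p_i=0$ have $\mathbf u_i=\mathbf 0$, so $\mathbb E\mathbf G=\mathbf I$ and $\mathbb E\mathbf g=\mathbf U^\top\mathbf z=\mathbf 0$. Let $F=\{i:0<p_i<1\}$. Since $k=\sum_ip_i\le\gamma d$,

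$$\frac{\tau_i}{p_i}=\frac1\gamma\le\frac dk\qquad\text{for all } i\in F. \tag{A.2}$$

**One-sided Subspace Embedding.** Let $\mathbf X_i=\mathbf u_i\mathbf u_i^\top/p_i$ for $i\in F$, and $\mathbf X_i=\mathbf 0$ otherwise. Then $\mathbf G=\mathbf H+\mathbf Y$, where $\mathbf H=\sum_{i:\,p_i=1}\mathbf u_i\mathbf u_i^\top\succeq\mathbf 0$ is deterministic. Hence

$$2\mathbf G-\mathbf I=\mathbf H+2\mathbf Y-\mathbb E\mathbf Y\succeq2\mathbf Y-\mathbb E\mathbf Y.$$

By (A.2), Lemma A.1 applies with $R=d/k$. Taking $s=1/2$ shows that $\mathbf G\succeq\frac14\mathbf I$, except with probability at most $d\,e^{-k/(32Dd)}\le\delta/2$.

**Approximate Matrix-Vector Multiplication.** For $i\in F$ let $\mathbf v_i=z_i\mathbf u_i/p_i$. Then $\mathbf g=\mathbf g-\mathbb E\mathbf g=\sum_{i\in F}(\xi_i-p_i)\mathbf v_i$. The covariances $c_{ij}=\operatorname{Cov}(\xi_i,\xi_j)$ are symmetric, and (2.1) with $S=\emptyset$ gives $\sum_j|c_{ij}|\le Dp_i$. Using $2|\mathbf v_i^\top\mathbf v_j|\le\|\mathbf v_i\|_2^2+\|\mathbf v_j\|_2^2$ and then (A.2),

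$$\mathbb E\|\mathbf g\|_2^2=\sum_{i,j\in F}c_{ij}\,\mathbf v_i^\top\mathbf v_j\le\sum_{i,j\in F}|c_{ij}|\,\|\mathbf v_i\|_2^2\le D\sum_{i\in F}\frac{\tau_i}{p_i}z_i^2\le\frac{Dd}{k}\|\mathbf z\|_2^2.$$

By Markov's inequality, $\|\mathbf g\|_2^2\le\frac\epsilon{16}\|\mathbf z\|_2^2$, except with probability at most $16Dd/(\epsilon k)\le\delta/2$.

**Combining the two bounds.** Both events hold with probability at least $1-\delta$. Write $\mathbf A(\tilde{\mathbf x}-\mathbf x^*)=\mathbf U\mathbf y$. By (1.3), $\mathbf y$ minimizes $\sum_{i\in T}(\mathbf u_i^\top\mathbf y-z_i)^2/p_i$, so $\mathbf G\mathbf y=\mathbf g$. As $\mathbf U^\top\mathbf z=\mathbf 0$,

$$\|\mathbf A\tilde{\mathbf x}-\mathbf b\|_2^2=\|\mathbf z\|_2^2+\|\mathbf y\|_2^2\le\|\mathbf z\|_2^2+16\|\mathbf g\|_2^2\le(1+\epsilon)\|\mathbf z\|_2^2.\qquad\square$$

### A.1 Proof of Corollary 1.1

Take $c=3200$ and $\delta=1/100$. If $D\ge1$ and $d\ge2$, then $D\le D^2$ and $\log(200d)\le9\log d$, so Theorem 1.1 applies.

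If $D\ge1$ and $d=1$, each sampled row of $F$ contributes $1/\gamma$ to $\mathbf G$, and the number of such rows is fixed. So $\mathbf G=\mathbb E\mathbf G=1$. The rest of the proof above needs only $k\ge3200D/\epsilon$.

If $D<1$, then $T$ is deterministic, as observed by Adamczak and Kavvadias (2025, Lemma 4.5). To see this, suppose otherwise and choose distinct possible values $T_1,T_2$ whose intersection $S$ is as large as possible. Pick $i\in T_1\setminus S$ and $j\in T_2\setminus S$. By maximality, $T_1$ is the only possible value containing $S\cup\{i\}$. So, given $S\subseteq T$, the events $i\in T$ and $j\in T$ are disjoint, with probabilities $a,a'>0$. The absolute entries in rows $i$ and $j$ of $\mathcal I^S$ then sum to at least $(1-a)+a'+(1-a')+a=2$, which forces $D\ge1$.

By (1.2), a deterministic $T$ contains every nonzero row, each with $p_i=1$. In that case (1.3) is an exact solution. $\square$

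## B Complementary Results

Neither result below is needed for Theorem 1.1.

**Both tails with linear dependence on $D$.** In the proof of Lemma A.1, fix $\alpha\in(0,1]$ and $\sigma\in\{\pm1\}$, and use

$$\mathbf W_t=(\alpha+\sigma)\sum_{\ell\le t}\mathbf X_{i_\ell}+\sigma\big((m-t)\mathbf N_t-m\mathbf N_0\big).$$

The new kernel still satisfies $q_iL_{ij}=q_jL_{ji}$ and $\sum_j|L_{ij}|\le4$, and now $\mathbb E_t\boldsymbol\Delta=\alpha\mathbf N_t$. With $\theta=\alpha/(16R)$, the same steps give

$$\Pr\big[\lambda_{\min}\big(\alpha\mathbf Y+\sigma(\mathbf Y-\mathbb E\mathbf Y)\big)\le-s\big]\le r\,e^{-\alpha s/(16DR)}.$$

Let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\mathbb E\mathbf Y$. For $\eta\in(0,1]$, set $\alpha=\eta/3$. The choices $(\sigma,s)=(1,\alpha\mu_{\min})$ and $(-1,\alpha\mu_{\max})$ yield

$$\Pr[\lambda_{\min}(\mathbf Y)\le(1-\eta)\mu_{\min}]\le r\,e^{-\eta^2\mu_{\min}/(144DR)},$$

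$$\Pr[\lambda_{\max}(\mathbf Y)\ge(1+\eta)\mu_{\max}]\le r\,e^{-\eta^2\mu_{\max}/(144DR)}.$$

This is Theorem 1.2 of Kaufman et al. (2022) with $D$ in place of $D^2$.

**Linear dependence is necessary.** Take any regression instance and sampler with parameters $(k,D)$. Repeat each row and its label $h$ times, and sample all copies of a row together. The leverage scores are divided by $h$, so (1.2) holds with $h\gamma$ in place of $\gamma$. The parameters become $(hk,hD)$, while the estimator and its approximation ratio are unchanged.

Every instance that fails at $(k,D)$ thus gives one that fails at $(hk,hD)$. For example, sampling one uniform row of $\mathbf A=(1,1)^\top$ with $\mathbf b=(1,-1)^\top$ has $k=D=1$ and always doubles the optimal error. Hence no general sample complexity bound can be sublinear in $D$.
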